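# How Hard Is Training Without ReLU? The Bit-Model Complexity of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Doron-Arad and Mossel proved that empirical risk minimization with polynomially long rational weights ($\mathsf{ERM}_{\rm bit}$) is $\#\mathsf P$-hard for deep networks with a non-linear polynomial activation. Their instances have unbounded input and output dimension. They asked whether constant dimension suffices, and how activations such as $1/x$ behave. We keep their loss function and determine the complexity of the problem, up to randomized reductions, for every piecewise-rational activation that is not piecewise affine. The problem is $\mathsf{NP}^{\#\mathsf P}$-hard under many-one reductions, and it has a randomized many-one reduction to a language in $\mathsf{NP}^{\#\mathsf P}$. For polynomial activations, the lower bound holds with two inputs, one output and no regularizer, together with bounded node values and any promise gap. For the upper bound, we show that any bit of an integer given by a straight-line program can be computed in $\mathsf{BPP}^{\#\mathsf P}$.

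## 1 Introduction

In empirical risk minimization (ERM) we are given a network, a dataset, a loss and a threshold, and we ask whether some choice of parameters meets the threshold. Over the reals this is $\exists\mathbb R$-complete already for shallow networks [AKM21, BHJ+23]. Doron-Arad and Mossel [DM26] introduced the variant $\mathsf{ERM}_{\rm bit}$, in which the parameters are rationals of polynomial length. They placed it in $\mathsf{NP}$ for piecewise-linear activations. Their main theorem shows that it is $\#\mathsf P$-hard for every polynomial activation of degree at least two.

Their reduction makes every neuron both an input and an output, so that the data can dictate every weight. The resulting instances measure the cost of evaluating one prescribed network, and the search for good parameters plays no part. The reduction also needs an exact multiplication gadget, which a bounded activation cannot provide on all inputs. This leads to the following question.

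> *How hard is deep training in the bit model, for which activations, and does the answer depend on access to the hidden neurons?*

### 1.1 Main Results

Write $\mathsf{ERM}_{\rm bit}[\sigma]$ for the problem with activations in $\{\sigma,\mathrm{id}\}$ and with the $0/1$ loss of [DM26], in which a sample tests either equality with its label or one bit of the prediction. Our first result covers all piecewise-rational activations. These include $1/x$, softsign, squared ReLU, hard-swish, and smooth functions such as $x/(1+x^2)$.

**Theorem 1.1.** *Let $\sigma$ be piecewise rational and not piecewise affine.*

1. *$\mathsf{ERM}_{\rm bit}[\sigma]$ is $\mathsf{NP}^{\#\mathsf P}$-hard under deterministic polynomial-time many-one reductions, even with one output and any fixed promise gap $0\le a<b$.*
2. *$\mathsf{ERM}_{\rm bit}[\sigma]$ has a bounded-error randomized polynomial-time many-one reduction to a language in $\mathsf{NP}^{\#\mathsf P}$.*

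The piecewise-affine case is in $\mathsf{NP}$ [DM26], so this is a dichotomy for the whole family. The next result answers the question of [DM26] on dimension, with the stronger lower bound.

**Theorem 1.2.** *Let $\sigma\in\mathbb Q[T]$ have degree at least $2$. Then $\mathsf{ERM}_{\rm bit}[\sigma]$ is $\mathsf{NP}^{\#\mathsf P}$-hard under many-one reductions for networks with two inputs and one output, with any fixed promise gap $0\le a<b$. Moreover, every YES instance produced has a zero-loss solution whose node values, on all samples, are bounded by a constant depending only on $\sigma$.*

The upper bound comes from a result on straight-line programs (SLPs). The problem $\mathsf{BitSLP}$ asks for a specified bit of the integer computed by an SLP. It is $\#\mathsf P$-hard [ABKM09], and the best earlier upper bound we know is $\mathsf{PH}^{\mathsf{PP}^{\mathsf{PP}^{\mathsf{PP}}}}$ [ABD14].

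**Theorem 1.3.** *$\mathsf{BitSLP}\in\mathsf{BPP}^{\#\mathsf P}$. Hence $\mathsf{BitSLP}$ and $\#\mathsf P$ are equivalent under randomized Turing reductions.*

Together, the bounds say exactly when training has ordinary certificates.

**Corollary 1.4.** *For $\sigma$ as in Theorem 1.1, $\mathsf{ERM}_{\rm bit}[\sigma]\in\mathsf{NP}$ if and only if $\mathsf{NP}=\mathsf{PP}$.*

| | [DM26] | This paper |
|---|---|---|
| Lower bound | $\#\mathsf P$ (Turing) | $\mathsf{NP}^{\#\mathsf P}$ (many-one) |
| Upper bound | none stated | $\mathsf{NP}^{\#\mathsf P}$, up to a randomized reduction |
| Hard activations | non-linear polynomials | piecewise rational, not piecewise affine |
| Inputs / outputs, polynomial $\sigma$ | unbounded / unbounded | 2 / 1 |

*Table 1: Comparison for the same loss, without regularization.*

### 1.2 Discussion

**Loss functions.** The loss has to be fixed for the classification to say something about networks. A loss runs in time polynomial in the length of the prediction, and the prediction can be exponentially long. A padding argument (Appendix D) therefore gives the following.

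**Proposition 1.5.** *Let $\sigma$ be as in Theorem 1.1. With any fixed polynomial-time loss, $\mathsf{ERM}_{\rm bit}$ with activations in $\{\sigma,\mathrm{id}\}$ is in $\mathsf{EXP}$. With some fixed polynomial-time $0/1$ loss it is $\mathsf{EXP}$-complete, even for one input and one output.*

We prove no new lower bound for the square or hinge loss.

**Dimensions.** For non-polynomial $\sigma$, our proof of Theorem 1.1 feeds inputs to inner neurons, as in [DM26]. We do not know whether constantly many inputs suffice there, or whether one input suffices in Theorem 1.2.

**Smooth activations.** Functions such as $\tanh$ do not map $\mathbb Q$ to $\mathbb Q$. They lie outside the model, and we do not classify them.

**Randomness.** A proof that $\mathsf{BitSLP}\in\mathsf P^{\#\mathsf P}$ would make $\mathsf{ERM}_{\rm bit}[\sigma]$ complete for $\mathsf{NP}^{\#\mathsf P}$ in the usual sense. We leave this open.

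### 1.3 Related Work

**Hardness of ERM.** Shallow training is $\mathsf{NP}$-hard in fixed dimension [FH23]. Doron-Arad [Dor25] treats deep networks in dimension one, with prescribed finite weight sets and specially designed activations. In [DM26], constant dimension is reached only with a regularizer centered at the intended parameters. We reuse three tools of that paper: its multiplication gadget, its homogenization of SLPs, and samples that prescribe all preactivations. Storing a count in the digits of an SLP is due to [ABKM09].

**Identifiability.** Recovering the parameters of a polynomial network from the function it computes is studied in [UBDC25, KMMM26]. We need recovery from polynomially many short samples, while certain weights stay free. Claim A.1 uses the approximate-root argument familiar from polynomial decomposition [KL89].

**Upper bounds for SLPs.** The closest work to Theorem 1.3 is [Mei26], which computes the *sign* of an SLP in $\mathsf{BPP}^{\mathsf{PP}}$. That paper integrates an integer polynomial modulo one, computes in Galois rings, and uses a randomized search over dyadic scales. We follow this plan. The added step is an integral that divides by $2^j$, which gives access to the middle bits. It builds on the classical approximation of constants by integer polynomials [Fer80].

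**Approximate arithmetic.** Approximating a product by second differences is standard [LTR17]. We also use the arithmetic-geometric mean (AGM) method of Brent and Salamin for $\log$ and $\exp$ [Bre76, BB87].

**Organization.** Section 2 fixes the model. Section 3 proves Theorem 1.2, Section 4 proves the lower bound of Theorem 1.1, and Section 5 proves the upper bounds. The lemmas are proved in the appendices.

## 2 Preliminaries

**Networks.** A network is a directed acyclic graph with designated input and output nodes. A source $v$ has value $x_v$. Any other node has value
$$f^v_\theta(x)=\sigma^v\Big(x_v+\sum_{(u,v)\in E}\big(w_{u,v}f^u_\theta(x)+b_{u,v}\big)\Big),$$
where $x_v=0$ unless $v$ is an input. The argument of $\sigma^v$ is the *preactivation*, and $f_\theta$ denotes the output. All weights and biases are trainable.

Fix $C_1,C_2\ge1$. An instance $I$ of $\mathsf{ERM}_{\rm bit}$ asks for a rational $\theta$ of length at most $C_1|I|^{C_2}$ whose total loss is at most a given threshold. Under a *promise gap* $a<b$, the optimum is either at most $a$ or at least $b$.

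**The loss.** For $j\in\mathbb Z$ let $\mathrm{bit}_j(q)=\lfloor 2^{-j}|q|\rfloor\bmod 2$. Negative positions are needed once values are bounded. An *exact sample* is fit if the output equals its label. A *bit sample* carries a position $j$, written in binary, and is fit if $\mathrm{bit}_j$ of a designated output is $1$. The loss counts the samples that are not fit. It is computable in polynomial time, using modular exponentiation when $j<0$.

**Activations.** A function $\sigma:\mathbb Q\to\mathbb Q$ is *piecewise rational* if finitely many rational breakpoints cut the line into open intervals, on each of which $\sigma$ agrees with an element of $\mathbb Q(T)$. The values at the breakpoints are arbitrary. It is *piecewise affine* if all the pieces are affine. Throughout, $\sigma$ is fixed and constants may depend on it.

**Circuits.** A *circuit* has inputs, the constant $1$, product gates, and linear gates $ag+a'g'$ with rational coefficients. An *SLP* starts from $1$ and uses $+,-,\times$. With $s$ gates it computes an integer $N$ with $|N|\le2^{2^s}$. Given an SLP and $j\ge0$ in binary, $\mathsf{BitSLP}$ asks whether $\lfloor N/2^j\rfloor$ is odd. The choice $j=2^s+1$ decides whether $N<0$, so signs and the bits of $|N|$ reduce to this problem.

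**Known results.** We use four facts.

**Fact 2.1** ([DM26, Lemma 3.1]). *If $\sigma\in\mathbb Q[T]$ has degree $\mu\ge2$, there are rationals $\lambda_i$ with*
$$xy=\sum_{i=0}^\mu\lambda_i\big(\sigma(x+y+i)-\sigma(x+i)-\sigma(y+i)\big).$$

For a Boolean circuit $\varphi(w,y)$ with $w\in\{0,1\}^k$ and $y\in\{0,1\}^m$, $m\geq1$, call $w$ *good* if more than $2^{m-1}$ strings $y$ satisfy $\varphi(w,y)$. The problem E-MAJSAT asks whether a good $w$ exists.

**Fact 2.2** ([LGM98]). *E-MAJSAT is many-one complete for $\mathsf{NP}^{\mathsf{PP}}=\mathsf{NP}^{\#\mathsf P}$.*

**Fact 2.3** ([TW92]). *Every function in $\#\mathsf P^{\mathsf{NP}}$ is computable in polynomial time with a $\#\mathsf P$ oracle.*

**Fact 2.4** ([BB87]). *Let $\mathrm{AGM}(a,b)$ be the common limit under $(a,b)\mapsto((a+b)/2,\sqrt{ab})$. As $\kappa\downarrow0$,*
$$\frac{\pi}{2\,\mathrm{AGM}(1,\kappa)}=\log(4/\kappa)+O(\kappa).$$

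## 3 Hardness of Deep Networks in Constant Dimension

We first express goodness of $w$ as one bit of a bounded circuit. The tolerance $\eta$ will be used in Section 4.

**Lemma 3.1.** *From $\varphi$ one can compute in polynomial time integers $j,D$ and a circuit $V(w)$ with coefficients in $\{0,\pm1,\frac12\}$ such that, for all $w\in\{0,1\}^k$:*

1. *every gate of $V$ has its value in $[-3,3]$;*
2. *whenever $|\eta|\le2^{-D}$, we have $\mathrm{bit}_j(V(w)+\eta)=1$ if and only if $w$ is good.*

The next lemma is the main step. It uses exact samples to remove all freedom from a network's function, except for the choice of $w$.

**Lemma 3.2.** *Let $\sigma\in\mathbb Q[T]$ have degree $\mu\ge2$. Given circuits $\Psi_0(w),\Psi_1(w)$, one can construct in polynomial time a network with two inputs $x,z$ and one output, a set $\mathcal D$ of exact samples, and parameters $\theta(w)$ affine in $w\in\mathbb Q^k$, such that:*

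1. *every $\theta(w)$ fits $\mathcal D$, and $f_{\theta(w)}(-i,0)=\Psi_i(w)$ for $i=0,1$;*
2. *if $\theta$ fits $\mathcal D$, then $f_\theta\equiv f_{\theta(w)}$ for some $w\in\mathbb Q^k$;*
3. *if the circuits have coefficients in a fixed finite set and gate values $O(1)$ for Boolean $w$, then for Boolean $w$ all node values under $\theta(w)$ are $O(1)$ on $\mathcal D$ and at $(0,0)$ and $(-1,0)$.*

The network has a deep *core*, which depends only on $x$ and takes short values at a few calibration points. A *readout* of logarithmic depth packs all core values into a polynomial in $z$, from which they can be recovered. At $z=0$ the readout cancels, so $w$ stays hidden there.

**Proof of Theorem 1.2.** Apply Lemma 3.2 with $\Psi_0=\sum_l(w_l^2-w_l)^2$ and $\Psi_1=V$. Add an exact sample at $(0,0)$ with label $0$, and a bit sample at $(-1,0)$ with position $j$. If $w$ is good, then $\theta(w)$ fits every sample. Conversely, if $\theta$ fits every sample, then $f_\theta\equiv f_{\theta(w)}$ for some $w$. The first new sample forces $w$ to be Boolean, and the second forces it to be good.

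Now repeat every sample $R$ times, where $R$ is polynomial and exceeds both $b$ and the length of every $\theta(w)$ with $w$ Boolean. These parameters then obey the length bound. The optimum is $0$ if a good $w$ exists, and at least $b$ otherwise. The node values are bounded by Lemmas 3.1(1) and 3.2(3). ∎

## 4 Hardness for Piecewise-Rational Activations

In this section $\sigma$ is piecewise rational and not piecewise affine. Fix a non-affine piece $R$ and a rational $c$ in its interval with $R''(c)\ne0$. Define the gadget
$$x\odot y=\frac{\sigma(c+x+y)-\sigma(c+x)-\sigma(c+y)+\sigma(c)}{R''(c)}.$$
Then $x\odot0=0$ for all $x$. For small $x,y$ the numerator equals $\int_0^x\!\int_0^yR''(c+s+t)\,dt\,ds$. So there is a constant $C\ge1$ such that
$$x\odot y=xy(1+\delta)\quad\text{with}\quad|\delta|\le C(|x|+|y|),\qquad\text{whenever }|x|,|y|\le1/C.\tag{1}$$

We start with two finite tests.

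**Lemma 4.1.**

1. *There is a finite $\mathcal T\subset\mathbb Q$ such that the only rational solution of $a\sigma(t+s)+d=\sigma(t)$ for all $t\in\mathcal T$ is $(a,s,d)=(1,0,0)$.*
2. *There are finitely many functions $\chi_a(w)=\sigma(c+aw)-(1-w)\sigma(c)-w\sigma(c+a)$, with $a\in\mathbb Q$, whose common rational zeros are exactly $0$ and $1$.*

The first test lets a single output observe every node.

**Lemma 4.2.** *Let $N_0$ be a network with output $o$ in which every node is an input. Suppose its parameters depend on $w\in\mathbb Q^k$ only through identity nodes $n_l=(1-w_l)u_0+w_lu_1$, where $u_0,u_1$ are sources or identity nodes with no other successors. Let $f^v_w$ be its node values, and put*
$$F_w(x,y,y')=f^o_w(x)+\sum_{v\in N_0}\Big(\sigma\big(y_v+f^v_w(x)\big)-\sigma\big(y'_v+f^v_w(x)\big)\Big).$$
*One can construct in polynomial time a one-output network, exact samples $\mathcal D$, and parameters $\theta(w)$ affine in $w$, such that $\theta(w)$ computes $F_w$ and fits $\mathcal D$, and every $\theta$ that fits $\mathcal D$ computes some $F_w$.*

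By (1), the gadget multiplies accurately at a very small scale $\varepsilon$, so it can simulate a circuit up to a factor $\varepsilon^E$. This preserves signs. It does not preserve bits, because the scales produced by iterating the gadget need not be powers of two. The next lemma corrects the factor to a power of two, to exponentially many digits.

**Lemma 4.3.** *Given $V,D$ from Lemma 3.1, one can compute in polynomial time integers $p,r$ in unary, an integer $J$ in binary, and a network $G(\varepsilon,n_1,\dots,n_k)$ of linear nodes and $\odot$-gadgets, with the following properties. First, $G(0,\cdot)\equiv0$. Second, if $\varepsilon_0=2^{-p}$ and $\varepsilon_{i+1}=\varepsilon_i\odot\varepsilon_i$, then*
$$\big|2^JG(\varepsilon_r,\varepsilon_rw)-V(w)\big|\le2^{-D}\qquad\text{for all }w\in\{0,1\}^k.$$

**Proof of Theorem 1.1(1).** Let $N_0$ consist of:

- a source $e_0$ and the chain $e_{i+1}=e_i\odot e_i$ for $i<r$;
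- a source $u_0$, an identity node $u_1=e_r$, and the nodes $n_l=(1-w_l)u_0+w_lu_1$;
- the network $G(e_r,n_1,\dots,n_k)$, with output $o$;
- nodes computing $\chi_a(n_l)$, for every $l$ and every function in Lemma 4.1(2).

Make every node an input and apply Lemma 4.2. We add two kinds of samples. Inputs that are not mentioned are zero.

*Boolean checks.* Set $x_{u_1}=1$. Then $e_r=0$, $n_l=w_l$ and $o=0$. For each node $v=\chi_a(n_l)$ and each $t\in\mathcal T$, add an exact sample with this $x$, with $y_v=t$, and with label $\sigma(t)-\sigma(0)$. At that sample,
$$F_w=\sigma(t+\chi_a(w_l))-\sigma(\chi_a(w_l)).$$
By Lemma 4.1, $F_w$ fits all these samples exactly when $w$ is Boolean.

*Main sample.* Set $x_{e_0}=2^{-p}$ and test position $j-J$. For Boolean $w$ the output is $2^{-J}(V(w)+\eta)$ with $|\eta|\le2^{-D}$. By Lemma 3.1, this sample is fit exactly when $w$ is good.

So all samples can be fit if and only if a good $w$ exists. Repeating the samples as in Section 3 gives the gap and the length bound. ∎

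## 5 Computational Complexity of Verification

We first compute fractional parts approximately and without randomness.

**Lemma 5.1.** *Given an SLP for $N$, an integer $j\ge0$ in binary and $p$ in unary, one can compute $N/2^j$ modulo $1$, within $2^{-p}$, in deterministic polynomial time with a $\#\mathsf P$ oracle.*

This determines a bit unless a long run of equal digits follows it. A random prime lets us find the end of the run.

**Proof of Theorem 1.3.** Let $x=(2N+1)/2^{j+2}$. Then $\lfloor N/2^j\rfloor=\lfloor2x\rfloor$, and $x$ is at distance at least $2^{-j-2}$ from $\frac12\mathbb Z$. Compute $x$ modulo $1$ within $1/32$. If the result is farther than $1/32$ from $\frac12\mathbb Z$, it determines the bit. Otherwise we know an $x'\in\{x,x-\frac12\}$ such that
$$x'\equiv\delta\pmod1,\qquad2^{-j-2}\le|\delta|\le1/16,$$
and the sign of $\delta$ determines the bit.

*Computing $2^i\delta$ modulo a prime.* Let $q$ be an odd prime and let $0\le i\le j+2$. Write $2^i=qu+\rho$ with $0\le\rho<q$. Binary powering yields an SLP for $u$ of size polynomial in $\log q$ and $\log(j+2)$, since
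$$(qu+\rho)^2=q\big(qu^2+2u\rho+\lfloor\rho^2/q\rfloor\big)+(\rho^2\bmod q),$$
and doubling is similar. We have $2^i\delta=q\cdot u\delta+\rho\delta$ and $u\delta\equiv ux'\pmod1$. Lemma 5.1, applied to $ux'$ and to $x'$, therefore gives $2^i\delta$ modulo $q$ within $1/32$. Call $i$ *large* if the computed value is at distance at least $1/4$ from $q\mathbb Z$, and *small* otherwise.

*Choosing the prime.* If $|2^i\delta|\le1/8$, then $i$ is small. If $|2^i\delta|\ge1/2$, there is a nonzero integer $W_i$ within $1/2$ of $2^i\delta$, and $i$ is large unless $q\mid W_i$. The integers $W_i$ have at most $(j+3)^2$ prime factors in total. So a random prime with $O(\log(j+2))$ bits divides none of them with probability at least $0.9$. Assume that this happens.

*The search.* The index $0$ is small and $j+2$ is large. Binary search finds a small $i$ for which $i+1$ is large. Then $1/16<|2^i\delta|<1/2$. The computed value, reduced to $(-q/2,q/2)$, has the sign of $\delta$. ∎

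**Lemma 5.2.** *Given SLPs for $A$ and $B\neq0$, and $j\in\mathbb Z$ in binary, one can compute the sign of $A/B$ and $\mathrm{bit}_j(A/B)$ in polynomial time with a $\mathsf{BitSLP}$ oracle.*

**Proof of Theorem 1.1(2).** Given $\theta$ and a sample, represent the node values as quotients of SLPs, in topological order. At a $\sigma$-node, sign tests identify the relevant piece or breakpoint, and $O(1)$ further gates apply it. Lemma 5.2 then decides whether the sample is fit. By Theorem 1.3, $\theta$ can thus be verified in $\mathsf{BPP}^{\#\mathsf P}$.

Reduce the error probability below $2^{-C_1|I|^{C_2}}/10$. With probability at least $2/3$, one random string $\omega$ is then correct for every admissible $\theta$. Map $I$ to $(I,\omega)$. The pairs for which some admissible $\theta$ is accepted with randomness $\omega$ form a language in $\mathsf{NP}^{\#\mathsf P}$. ∎

For polynomial $\sigma$ and the square loss, a gradient coordinate is also a quotient of SLPs. So the gradient-bit problem, shown $\#\mathsf P$-hard in [DM26], lies in $\mathsf{BPP}^{\#\mathsf P}$ for this loss.

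**Proof of Corollary 1.4.** If the problem is in $\mathsf{NP}$, then $\mathsf{PP}\subseteq\mathsf{NP}$ by Theorem 1.1(1). If $\mathsf{PP}=\mathsf{NP}$, then $\mathsf{NP}$ is closed under complement, so $\mathsf{PH}=\mathsf{NP}$. The verifier above then places the problem in $\mathsf{NP}^{\mathsf{BPP}^{\mathsf{NP}}}\subseteq\mathsf{PH}$. ∎

## References

[ABD14] E. Allender, N. Balaji, S. Datta. Low-depth uniform threshold circuits and the bit-complexity of straight line programs. MFCS 2014.

[ABKM09] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38, 2009.

[AKM21] M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is $\exists\mathbb R$-complete. NeurIPS 2021.

[BB87] J. M. Borwein, P. B. Borwein. *Pi and the AGM.* Wiley, 1987.

[BHJ+23] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. NeurIPS 2023.

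[Bre76] R. P. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM* 23, 1976.

[DM26] I. Doron-Arad, E. Mossel. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017.

[Dor25] I. Doron-Arad. On the hardness of training deep neural networks discretely. AAAI 2025.

[Fer80] L. B. O. Ferguson. *Approximation by Polynomials with Integral Coefficients.* AMS, 1980.

[FH23] V. Froese, C. Hertrich. Training neural networks is NP-hard in fixed dimension. NeurIPS 2023.

[KL89] D. Kozen, S. Landau. Polynomial decomposition algorithms. *J. Symbolic Comput.* 7, 1989.

[KMMM26] K. Kohn, G. L. Marchetti, A. Massarenti, M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.

[LGM98] M. Littman, J. Goldsmith, M. Mundhenk. The computational complexity of probabilistic planning. *J. Artif. Intell. Res.* 9, 1998.

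[LTR17] H. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.

[Mei26] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514.

[TW92] S. Toda, O. Watanabe. Polynomial-time 1-Turing reductions from #PH to #P. *Theoret. Comput. Sci.* 100, 1992.

[UBDC25] K. Usevich, R. Borsoi, C. Dérand, M. Clausel. Identifiability of deep polynomial neural networks. NeurIPS 2025.

## A Deferred Proofs from Section 3

### Proof of Lemma 3.1

Assume that $\varphi$ consists of NAND gates. For each gate $g=\mathrm{NAND}(g',g'')$, introduce a Boolean slack $s_g$ and the equation $g'+g''+2g+s_g=3$. Given $g',g''$, it has exactly one Boolean solution, and in that solution $g$ is correct. Add an equation $y_i+s_i=1$ with a fresh slack for each $i$, and an equation setting the output gate to $1$.

Every left side is at most $5$. Treating the equations as base-$8$ digits gives one equivalent equation
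$$\sum_lb_lw_l+\sum_{i=1}^na_iu_i=\tau .$$
Here $u$ lists all variables other than $w$, and $a_i\ge1$, $b_l\ge0$, $\tau\geq 1$. Put $K=n+2$ and $X=2^{-K}$, and define
$$V(w)=\prod_l\big(1-w_l+w_lX^{b_l}\big)\prod_i\big(1+X^{a_i}\big)+2^{m-1}X^\tau-\tfrac12X^\tau .$$
The powers of $X$ and the last two terms are powers of $\frac12$, which we compute by binary powering. Since $(1+X)^n\le2$, all gates lie in $[-3,3]$.

For Boolean $w$, the product expands as $\sum_\nu c_\nu X^\nu$ with integers $c_\nu\ge0$ that sum to $2^n$. The coefficient $c_\tau$ counts the $y$ that satisfy $\varphi(w,y)$. Hence
$$V(w)/X^\tau=2^KM+(c_\tau+2^{m-1}-1)+\xi,\qquad M\in\mathbb Z_{\ge0},\quad\xi\in[\tfrac12,\tfrac34].$$
The integer in parentheses lies in $[0,2^{m+1})$, and it is at least $2^m$ exactly when $w$ is good. Since $K\ge m+1$, we may take $j=m-K\tau$ and $D=K\tau+3$. ∎

### Proof of Lemma 3.2

Let $A=\{1,\dots,(\mu+1)^2\}$ and $W=\{0,-1\}$. By Fact 2.1, we can compute $(1+x)\Psi_0(w)-x\Psi_1(w)$ by a program with affine gates of fan-in $O(1)$ and $\sigma$-gates, where each $\sigma$-gate reads one affine gate. We identify a node $v$ with its intended value, that is, its value under $\theta(w)$. We write $v_\theta$ for its value under $\theta$.

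**Construction of the core.** The core depends only on the input $x$. The *signature* of a node is its restriction to $x\in A$. We maintain three conditions.

- Every signature is non-constant and independent of $w$.
- Every $\sigma$-node has one predecessor, whose signature is injective.
- Apart from $k$ *mixing nodes*, every identity node is *rigid*: each affine relation among its predecessors that holds on $A$ holds for all $x$ and $w$.

*Monomials.* We build $x^2,\dots,x^{|A|+1}$. To obtain $x^{r+1}$, form the node $x^r+x$ and the $\sigma$-nodes $\sigma(x^r+x+i)$, $\sigma(x^r+i)$, $\sigma(x+i)$. Combine them in one identity node by Fact 2.1. The first two conditions hold because $A$ consists of more than $\mu$ positive numbers.

An affine combination of the predecessors of either new identity node involves only the monomials $x^{ri+i'}$ with $0\le i,i'\le\mu$. There are at most $|A|$ of them. By Descartes' rule of signs, such a combination vanishes on $A$ only if it is zero. So both nodes are rigid.

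*Sums.* We show that any combination $b+\sum_{i\le r}a_iu_i$ of existing nodes with non-constant signature can be computed with $O(r)$ new rigid nodes.

Let $r=2$. The signatures of $1,x,x^2,x^3$ are independent, so some $y\in\{x,x^2,x^3\}$ has its signature outside the span of those of $1,u_1,u_2$. Form
$$s_1=a_1u_1+y,\qquad s_2=s_1+a_2u_2,\qquad s_3=s_2-y+b.$$
At each step the two predecessors and $1$ have independent signatures, so the new node is rigid. All three signatures are non-constant.

For general $r$, choose $c\in\{0,\dots,r\}$ so that each partial sum $cx+\sum_{i\le r'}a_iu_i$, $1\le r'\le r$, has non-constant signature. This is possible because each $r'$ excludes at most one $c$. Compute these sums in turn by the two-term construction, and use it once more to subtract $cx$ and add $b$.

*The witness.* For $i=0,1$, let $\iota_i$ be the polynomial of degree at most $|A|+1$ that equals $x$ on $A$ and $i$ on $W$. Compute it as a sum of monomials. Represent $w_l$ by the mixing node $(1-w_l)\iota_0+w_l\iota_1$. This node has signature $x$ and equals $w_l$ on $W$.

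*The gates.* Represent a $\sigma$-gate by a $\sigma$-node. Represent an affine gate by the same combination of the earlier representatives, plus a correction polynomial in $x$ of degree at most $|A|+1$. Choose the correction to vanish on $W$ and to make the signature equal to $x$. By induction, each representative agrees with its gate on $W$. Let $\psi$ represent the final gate.

**Construction of the readout.** Define the *degree* of a node as follows. Core nodes have degree $0$, and $z$ has degree $1$. A $\sigma$-node multiplies the degree by $\mu$, and an identity node takes the maximum. A *pair node* is an identity node with two predecessors, a $\sigma$-node $\sigma(P)$ and a node $Q$, where $\deg P>\deg Q$ and both intended weights are nonzero.

List the core nodes as $v_1,\dots,v_{2^h}$, with $h$ minimal and repetitions allowed. Fix a rational constant $\kappa>0$. For $P_0\in\{z,\sigma(\sigma(z))\}$, build a complete binary tree with leaves
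$$\kappa\big(\sigma(P_0)-\sigma(P_0)|_{z=0}+v_i\big).$$
A vertex with children $L,L'$ has value $\kappa\big(\sigma(\sigma(L))+L'\big)$. All these vertices are pair nodes.

Let $Z$ be the root for $P_0=z$, and $Z'$ the other root. They have degrees $\mu^{2h+1}$ and $\mu^{2h+3}$. The output is
$$\sigma(Z')+\big(\psi-\sigma(Z)\big),$$
computed by two more pair nodes. Its degree $\Delta=\mu^{2h+4}$ is polynomial. At $z=0$ the two trees agree, so the output is $\psi$.

Under any $\theta$, a node of degree $d\ge1$ is a polynomial in $z$ of degree at most $d$, and its coefficient of $z^d$ does not depend on $x$. Under $\theta(w)$ this coefficient is nonzero. Both statements follow by induction over the readout.

**Samples.** Let $\mathcal D$ consist of the points of $A\times\{0,\frac1\Delta,\dots,1\}$, labeled by the intended output. The labels do not depend on $w$. Core signatures have polynomial length, since they are reset at each affine gate. The readout has depth $O(h)$, and each layer multiplies lengths by $O(1)$. So the labels are computable in polynomial time, and (1) holds.

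Under the hypothesis of (3), the signatures, and the weights for Boolean $w$, that occur in the core come from a fixed finite set. Hence core values are $O(1)$ on $A\cup W$. A small enough $\kappa$ keeps all tree vertices in $[-1,1]$ for $z\in[0,1]$, and (3) follows.

**Soundness.** Let $\theta$ fit $\mathcal D$. Call $v$ *pinned* if $v_\theta=\alpha_vv+\beta_v$ on $A\times\mathbb Q$, for constants $\alpha_v\ne0$ and $\beta_v$. These constants are unique, because every node is non-constant there. By interpolation in $z$, the output is pinned with $\alpha=1$ and $\beta=0$.

**Claim A.1.** *If a readout node $\sigma(P)$ is pinned, so is $P$. If a pair node is pinned, so are $P$, $\sigma(P)$ and $Q$.*

*Proof.* Let $d=\deg P\ge1$, and let $\tilde P$ be the preactivation of the $\sigma$-node under $\theta$. After rescaling, either hypothesis reads
$$c\,\sigma(\tilde P)-\sigma(P)=G\quad\text{on }A\times\mathbb Q,$$
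with $c$ constant. In the first case $G$ is constant. In the second, $G=c_1Q+c_2Q_\theta+c_3$ with $c_1\ne0$. In both cases $\deg_zG<d$.

Let $\lambda$ be the ratio of the $z^d$-coefficients of $\tilde P$ and $P$. It does not depend on $x$, and the coefficient of $z^{\mu d}$ gives $c\lambda^\mu=1$. Write $\sigma(T)=a(T+s)^\mu+\sigma_0(T)$ with $\deg\sigma_0\le\mu-2$. Fix $x\in A$ and put $U=(\tilde P+s)/\lambda$ and $U_0=P+s$. Then
$$a(U^\mu-U_0^\mu)=G-c\,\sigma_0(\tilde P)+\sigma_0(P)$$
has degree less than $(\mu-1)d$. Since $U$ and $U_0$ share their leading term, $U^\mu-U_0^\mu$ is $U-U_0$ times a polynomial of degree exactly $(\mu-1)d$. Hence $U=U_0$, that is, $\tilde P=\lambda(P+s)-s$. As $\tilde P$ is affine in $P_\theta$ and non-constant, $P$ is pinned.

Now $G=g(P)$ for the polynomial $g(T)=c\,\sigma(\lambda(T+s)-s)-\sigma(T)$, which does not depend on $x$. Since $\deg_zG<d$, this polynomial is constant. So $\sigma(P)$ is pinned and $G$ is constant. In the second case $Q$ is non-constant, so $c_2\ne0$ and $Q$ is pinned. ∎

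Descending from the output, we find that every node is pinned. We now define $w$ and show, in topological order, that $v_\theta=\alpha_vv+\beta_v$ holds for *all* $(x,z)$. This is clear for the two sources. Suppose that it holds for the predecessors of $v$, and let $e=v_\theta-\alpha_vv-\beta_v$. Then $e$ vanishes on $A\times\mathbb Q$.

- If $v$ is a $\sigma$-node, $e$ is a polynomial of degree at most $\mu$ in its predecessor. The predecessor takes more than $\mu$ values on $A\times\mathbb Q$, so $e\equiv0$.
- If $v$ is rigid, $e$ is an affine combination of its predecessors, so $e\equiv0$. The same holds for a pair node, since $1,Q,\sigma(P)$ are independent on $A\times\mathbb Q$.
- If $v$ is the $l$-th mixing node, then $v_\theta=a\iota_0+a'\iota_1+b$ everywhere. Restricting to $A$ gives $a+a'=\alpha_v$ and $b=\beta_v$. Setting $w_l=a'/\alpha_v$ makes $e\equiv0$.

At the output this gives $f_\theta\equiv f_{\theta(w)}$, which is (2). ∎

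## B Deferred Proofs from Section 4

### Proof of Lemma 4.1

(1) Let $\mathcal T_0$ be a sufficiently large finite set of rationals in the interval of $R$. Suppose $(a,s,d)$ satisfies the equation on $\mathcal T_0$. Then many of the points $t+s$ lie in the interval of a single piece $R_i$. The degrees are bounded, so $aR_i(T+s)+d=R(T)$ as rational functions. In particular $a\ne0$.

Each $i$ admits at most one such triple. Indeed, a second triple $(a',s',d')$ gives
$$R(T+s'-s)=(a/a')R(T)+\text{const}.$$
Suppose $s'\ne s$. The finite set of complex poles of $R$ is then invariant under a translation, so $R$ is a polynomial. The leading coefficients give $a=a'$, and then $R$ is affine, a contradiction. So $s=s'$, which forces $a=a'$ and $d=d'$.

Thus finitely many triples satisfy the equation on $\mathcal T_0$. If one with $s\ne0$ satisfied it on all of $\mathbb Q$, iteration would give solutions with shifts $s,2s,3s,\dots$, which is impossible. A solution with $s=0$ equals $(1,0,0)$. So every other triple fails at some rational point, and we add one such point per triple.

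(2) Every $\chi_a$ vanishes at $0$ and $1$. Near $c$, the function $\sigma$ is strictly convex or strictly concave. Choose a small $a\neq0$ so that the line through the graph points at $c$ and $c+a$ is not one of the affine pieces of $\sigma$. Then $\chi_a$ has finitely many zeros. For each zero $w^*\notin\{0,1\}$, choose $a'\neq0$ so small that $c$, $c+a'$ and $c+a'w^*$ lie in the interval of strict convexity or concavity. Then $\chi_{a'}(w^*)\ne0$. ∎

### Proof of Lemma 4.2

**Construction.** Attach to each node $v$ two $\sigma$-nodes, called *probes*, with inputs $y_v$ and $y'_v$. Add an identity node that reads $o$ and all the probes. The evident parameters $\theta(w)$ compute $F_w$.

Fix $t_0\in\mathcal T$. A *pattern* is a map $\pi$ from the nodes of $N_0$ to $\mathcal T$ that satisfies $\pi_{u_0}=\pi_{u_1}$ and differs from $t_0$ at no more than three nodes. There is an input $x(\pi)$ under which every node $v$ has preactivation $\pi_v$: take $x_v$ to be $\pi_v$ minus the intended contribution of the incoming edges. This input has polynomial length and does not depend on $w$.

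For each pattern, each probe (at a node $v$) and each $t\in\mathcal T$, create a sample with input $x(\pi)$. Give that probe the input $t-f^v_w(x(\pi))$ and the other probes the input $0$. Label the sample by $F_w$. The label has polynomial length and does not depend on $w$.

**Soundness.** Let $\theta$ fit these samples. Fix a pattern and a probe at $v$. Let the probe have incoming weight $\alpha$, bias $\beta$ and outgoing weight $a$. As $t$ varies, the output is $a\sigma(t+s)+\text{const}$, where $s=\alpha f^v_\theta+\beta-f^v_w$. The label is $\pm\sigma(t)+\text{const}$. By Lemma 4.1(1), $a$ has its intended value and
$$\alpha f^v_\theta+\beta=f^v_w\quad\text{on all patterns.}\tag{2}$$

Define $w_l$ as the weight of the edge $(u_1,n_l)$ in $\theta$. We show in topological order that $f^v_\theta-f^v_w$ is constant over all inputs. This is clear for sources. Suppose that it holds for the predecessors of $v$. Then the actual preactivation of $v$ minus the intended one is an affine function $e$ of the intended predecessor values.

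Fix the pattern at the predecessors and let $\pi_v=t$ range over $\mathcal T$. If $v$ is a $\sigma$-node, (2) reads $\alpha\sigma(t+e)+\beta=\sigma(t)$, so $e=0$. If $v$ is an identity node, it reads $\alpha(t+e)+\beta=t$, so $e=-\beta$.

In both cases $e$ keeps its value when we change the pattern at one predecessor. By Lemma 4.1(1), $\sigma$ is non-constant on $\mathcal T$, so such a change can alter that predecessor's value. Hence every linear coefficient of $e$ is zero. For $v=n_l$ the two predecessors change together, but the coefficient of $u_1$ is already zero by the definition of $w_l$. So $e$ is constant, and it is zero at $\sigma$-nodes. This completes the induction.

Each $f_w^v$ takes at least two values on the patterns, so (2) extends to all inputs, and every probe computes its intended function. Finally, $f_\theta-F_w$ is an affine function of $f^o_w$ that vanishes at two values of $f^o_w$. It is therefore zero. ∎

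### Logarithms and exponentials without division

We need the AGM method in the following form.

**Lemma B.1.** *There is a constant $\eta_0>0$ such that, given $n$ in unary, one can construct in polynomial time circuits that approximate $\log(1+u)$ and $e^u$ within $2^{-2^n}$ for all $|u|\le\eta_0$.*

*Proof.* Let $h=2^{-2^n}$. It suffices to obtain error $O(h)$ for large $n$. By Fact 2.4, uniformly for $x\in[0.99,1.01]$,
$$F(x):=\frac1{\mathrm{AGM}(1,h^3)}-\frac1{\mathrm{AGM}(1,h^3x)}=\frac2\pi\log x+O(h^3).$$
So $F(1+h)/h=2/\pi+O(h)$, and dividing $F(x)$ by this number gives $\log x+O(h)$. The two terms of $F$ are $O(2^n)$. It therefore suffices to compute them with relative error $O(nh^4)$.

An AGM step at least halves $\log(a/b)$, and convergence is quadratic once $a/b\le2$. So $O(n)$ steps give relative error $h^4$. A step is monotone and homogeneous of degree one. Consequently, small relative errors accumulate additively, and each iterate is within $1\%$ of its value at $x=1$.

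The algorithm that builds the circuit computes the iterates at $x=1$ to within $1\%$, in floating point with $O(n)$-bit exponents and mantissas. Such floating-point numbers have small circuits, by binary powering of $2$ or $\frac12$. Thus, whenever we need $1/q$ or $\sqrt q=q\cdot q^{-1/2}$, we have a fixed starting value within $10\%$ of $1/q$ or of $q^{-1/2}$. Then $O(n)$ Newton steps $y\mapsto y(2-qy)$, respectively $y\mapsto y(3-qy^2)/2$, reach relative error $h^4$ without division. The final division, by a number close to $2/\pi$, is done in the same way.

For $e^u$, iterate $y\mapsto y(1+u-\log y)$ from $y=1$, using the circuit for $\log$. An error $\delta$ becomes $O(\delta^2)+O(h)$. For small $\eta_0$ the iterates stay in $[0.99,1.01]$, and $O(n)$ steps suffice. ∎

### Proof of Lemma 4.3

Let $n=\mathrm{size}(V)+\lceil\log_2D\rceil+n_0$. Here $n_0$, and $p_0\geq2$ below, are sufficiently large constants.

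**The scale.** Near $0$ we have $x\odot x=x^2\rho(x)$, where $\rho=\rho_1/\rho_2$ for polynomials with $\rho_1(0)=\rho_2(0)=1$. For $p\ge p_0$, (1) gives $0<\varepsilon_{i+1}\le2\varepsilon_i^2$. Hence
$$0<\varepsilon_i\le2^{-(p-1)2^i}.\tag{3}$$
For any $E$, put $\Lambda=E2^r$. Taking logarithms in the recursion gives
$$\varepsilon_r^E=2^{-p\Lambda}e^U,\qquad U=\Lambda\sum_{i<r}2^{-1-i}\log\rho(\varepsilon_i).\tag{4}$$

**The correction.** We build a circuit $\Gamma(\varepsilon_0,\Lambda)$ that approximates $e^{-U}$ and whose wiring depends *only on $n$*. Assume that
$$r\ge n,\qquad1\le\Lambda\le2^{2^{n-1}},\qquad\varepsilon_0\le2^{-p_0}/\Lambda.\tag{5}$$
Then $|U|\le\min(1,\eta_0/2)$. By (3), the terms with $i\ge n$ contribute $O(\Lambda2^{-2^n})$ to $U$.

Near $0$, the product $\prod_{i<n}\big(1+(1-\rho_2)^{2^i}\big)$ approximates $1/\rho_2$ within $O(2^{-2^n})$, and $x\mapsto x^2\rho(x)$ is a contraction. So a circuit computes $\varepsilon_i$ and $\rho(\varepsilon_i)$ within $O(2^{-2^n})$ for all $i<n$. Apply Lemma B.1 to take logarithms, form the truncated sum in (4), multiply by $-\Lambda$, and exponentiate. The resulting circuit has size $\mathrm{poly}(n)$ and satisfies
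$$|e^U\Gamma-1|=O(\Lambda2^{-2^n}).\tag{6}$$

**Homogenization.** Consider the circuit $V(w)\cdot\Gamma$, in which $\varepsilon_0$ and $\Lambda$ now appear as coefficients of linear gates applied to $1$. Replace $1$ by an input $\varepsilon$ and $w_l$ by an input $n_l$, all of degree one. Before each linear gate, multiply the operand of lower degree by the missing power of $\varepsilon$, obtained by binary powering. Multiply the output by $\varepsilon$ once more.

The new circuit has $s=\mathrm{poly}(n)$ gates, with $s\ge n$, and output degree $E\le2^s$. Both $s$ and $E$ depend only on the wiring, so we may choose the two coefficients afterwards. Set
$$r=3s+n,\qquad\Lambda=E2^r,\qquad p=B+p_0,\qquad J=p\Lambda.$$
Here $B=\mathrm{poly}(n)$ is a positive integer such that $2^B$ bounds $\Lambda$ and all other coefficients in absolute value. The coefficient $\varepsilon_0\le1$ does not affect $B$. Since $\log_2\Lambda\le4s+n$, the conditions (5) hold.

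Let $G$ be this circuit with every product replaced by $\odot$. The last gate ensures that $G(0,\cdot)\equiv0$.

**Error analysis.** Let $w$ be Boolean, $\varepsilon=\varepsilon_r$ and $n_l=\varepsilon w_l$. For a gate of degree $d\ge1$, write its exact value as $\varepsilon^dg$ and its value in $G$ as $\varepsilon^d\hat g$. Put $M=2^{(B+1)2^s}$. By (3),
$$\varepsilon\le2^{-(B+1)8^s2^n},$$
and in particular $2C\varepsilon M\le1$.

As long as the earlier values $|\hat g|$ are at most $M$, (1) applies with $|\delta|\le2C\varepsilon M\le1$. A bound $M'\ge1$ on the earlier $|g|,|\hat g|$ then becomes at most $2^{B+1}M'^2$ after one gate. Starting from $M'=1$, induction shows that all $|g|,|\hat g|$ are at most $M$.

A bound $e$ on the earlier errors $|\hat g-g|$ becomes at most $2Me+2C\varepsilon M^3$ after one gate. So the error at the output is at most
$$2C\varepsilon M^3\cdot s(2M)^s\le\varepsilon\,2^{B8^s}\le2^{-2^n}.$$
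By (4), (6) and $|V(w)|\le3$,
$$2^JG(\varepsilon,\varepsilon w)=e^U\big(V(w)\Gamma+O(2^{-2^n})\big)=V(w)+O(\Lambda2^{-2^n}).$$
By (5) and the choice of $n$, the last term is at most $2^{-D}$. ∎

## C Deferred Proofs from Section 5

### Proof of Lemma 5.1

**Division as an integral.** Let the SLP have $s$ gates, and put $r=s+p+4$. Let $g$ be the $r$-fold iterate of $t\mapsto2t(1-t)$. Let $H$ be the $r$-fold iterate of $t\mapsto3t^2-2t^3$. Both lie in $\mathbb Z[t]$.

We have $1-2g=(1-2t)^{2^r}$. So $0\le g\le\frac12$ on $[0,1]$, and $|g-\frac12|\le2^{-2^r}$ on $[\frac14,\frac34]$.

The polynomial $H$ increases from $0$ to $1$ on $[0,1]$, so $H'$ is a probability density there. From $3(3t^2-2t^3)\le(3t)^2$ we get $3H(\frac14)\le(\frac34)^{2^r}$. Since $H(1-t)=1-H(t)$, the mass outside $[\frac14,\frac34]$ is at most $(\frac34)^{2^r}$.

The map $u\mapsto u^j$ is $1$-Lipschitz on $[0,\frac12]$. Therefore $f=Ng^jH'\in\mathbb Z[t]$ satisfies
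$$\Big|\int_0^1f\,dt-\frac N{2^j}\Big|\le2^{2^s}\cdot2\,(3/4)^{2^r}\le2^{-p-1}.$$
Binary powering and the chain rule give a polynomial-size circuit for $f$ with integer coefficients. Write $f=\sum_{i<2^d}c_it^i$, where $d$ is polynomial. It remains to approximate $\sum_ic_i/(i+1)$ modulo $1$.

**The integral as an exponential sum.** Given $i$, factor $i+1$ into prime powers $\ell^a$, and find integers $s_\ell$ with
$$\frac1{i+1}\equiv\sum_\ell\frac{s_\ell}{\ell^a}\pmod1.$$
For each $\ell$, take the lexicographically first monic polynomial $P$ of degree $d+1$ that is irreducible modulo $\ell$. These steps take polynomial time with an $\mathsf{NP}$ oracle.

Put $q=\ell^{d+1}$ and $\mathcal R=(\mathbb Z/\ell^a)[Y]/(P)$. This is a local ring with residue field $\mathbb F_q$. Its unit group is the product of a cyclic group of order $q-1$ and a group of order $q^{a-1}$. Let $u$ range over the nonzero elements of $\mathcal R$ with coordinates in $\{0,\dots,\ell-1\}$. Then $\tau_u=u^{q^{a-1}}$ runs once through the cyclic factor, which maps isomorphically onto $\mathbb F_q^*$.

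For a generator $\tau$ of that factor, $\tau^\nu-1$ is a unit unless $q-1$ divides $\nu$. So $\sum_u\tau_u^\nu=0$ for $0<|\nu|<q-1$. Since $q-1\ge2^d$,
$$c_i=\sum_u(q-1)^{-1}f(\tau_u)\,\tau_u^{-i}\qquad\text{in }\mathcal R.$$
Let $c(i,\ell,u)\in\mathbb Z/\ell^a$ be the constant coordinate of the summand. We compute it by running the circuit for $f$ in $\mathcal R$. Then
$$\int_0^1f\,dt\equiv\sum_{i,\ell,u}\frac{\big(s_\ell\,c(i,\ell,u)\big)\bmod\ell^a}{\ell^a}\pmod1.$$

The triples $(i,\ell,u)$ have encodings of some polynomial length $L$. Each term lies in $[0,1)$ and is computable in polynomial time with an $\mathsf{NP}$ oracle. Round each term down to $L+p+1$ binary places, which changes the sum by at most $2^{-p-1}$. The rounded sum, multiplied by $2^{L+p+1}$, is a function in $\#\mathsf P^{\mathsf{NP}}$. Fact 2.3 completes the proof. ∎

### Proof of Lemma 5.2

Signs are special cases of $\mathsf{BitSLP}$. After correcting signs and absorbing $2^{-j}$ into $A$ or $B$, we need the parity of $\lfloor A/B\rfloor$, where $0\le A\le2^{2^s}$ and $1\le B\le2^{2^s}$ for a polynomially bounded $s$.

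Binary search with sign tests finds $e$ with $2^{e-1}\le B<2^e$. Put $Y=1-B/2^e\in(0,\frac12]$ and $r=s+2$. The integer
$$N=(2A+1)\prod_{i<r}\Big(2^{e2^i}+(2^e-B)^{2^i}\Big)$$
has a polynomial-size SLP, and
$$\frac N{2^{e2^r+1}}=\frac{(A+\frac12)(1-Y^{2^r})}B\in\Big[\frac AB,\frac{A+1/2}B\Big].$$
Every number in this interval has floor $\lfloor A/B\rfloor$. One more query therefore gives the answer. ∎

## D Unrestricted Loss Functions

### Proof of Proposition 1.5

There are $2^{\mathrm{poly}(|I|)}$ admissible parameter vectors. Under each of them, every node value has length $2^{\mathrm{poly}(|I|)}$. So exhaustive search takes exponential time.

For hardness, fix a machine $\mathcal M$ that decides an $\mathsf{EXP}$-complete language within $2^n$ steps on inputs of length $n$. Such a machine exists by padding. Let the loss of a prediction $\hat y$ on a label $y$ be $0$ if $y$ encodes a string that $\mathcal M$ accepts within $\mathrm{length}(\hat y)$ steps, and $1$ otherwise. This loss is computable in polynomial time.

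Given a string of length $n$, take the chain $e_{i+1}=e_i\odot e_i$ with input $e_0$ and output $e_n$. Take one sample, with input $2^{-p_0}$ and with the string as its label, and repeat it as in Section 3. If $\mathcal M$ rejects, no parameters fit the sample. If $\mathcal M$ accepts, the intended parameters fit it, because by (3) the output lies in $(0,2^{-2^n}]$ and so has length at least $2^n$. ∎
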